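# Tight Communication Costs of Recursive Fast Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballard, Demmel, Holtz, Lipshitz and Schwartz proved communication lower bounds for fast rectangular matrix multiplication. Their bounds are tight when the output is a largest of the three matrices and its decoding graph is connected. We work in their model, a two-level memory with no recomputation, and determine the cost up to a constant factor for every algorithm that recursively applies one fixed bilinear base case $\langle m,n,p\rangle=q<mnp$. With $t$ recursive levels and $M$ words of fast memory, the cost is $\Theta(q^t/M^{\sigma-1}+\max\{mn,np,mp\}^t)$, where $\sigma$ is given by three explicit equations. We assume nothing about connectivity, component sizes or copied inputs. We also characterize the base cases for which the usual depth-first schedule is optimal. For all others, a new schedule saves a power of $M$ on sufficiently large inputs.

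## 1 Introduction

Moving a word between levels of a memory hierarchy usually costs much more than operating on it. The amount of data moved depends on the order of the operations. For a given algorithm, one would therefore like to know the least communication over all valid orders, and an order that attains it.

For classical multiplication of $n\times n$ matrices with a fast memory of $M\le n^2$ words, the answer is $\Theta(n^3/\sqrt M)$. This was shown by Hong and Kung [6], and Irony, Toledo and Tiskin [8] gave parallel lower bounds. Ballard, Demmel, Holtz and Schwartz [2] answered the question for Strassen's algorithm [13] and related square algorithms. In these cases depth-first recursion is optimal.

Rectangular algorithms were studied by Ballard, Demmel, Holtz, Lipshitz and Schwartz [1]. Depending on the base case, their lower bounds match the depth-first schedule, miss it by a polylogarithmic factor, miss it by a power of $M$, or do not apply. We close all of these gaps for algorithms with a fixed fast base case. In general this requires improving both the lower bound and the schedule.

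### 1.1 Expansion, routing and communication

The bounds in [1, 2] come from the edge expansion of one part of the computational directed acyclic graph (CDAG). Scott, Holtz and Schwartz [12] replaced expansion by path routing. They obtained tight bounds for square algorithms with disconnected parts and multiply-copied values, assuming that nontrivial linear combinations are not reused. Scott's thesis [11] extends the method to general recursive algorithms, and shows its bound to be optimal for square and nearly square recursive steps.

Other work relaxes the model. Recomputation is allowed by Bilardi and De Stefani [3] for Strassen's algorithm, by Nissim and Schwartz [10] for other $2\times2$ base cases, and by De Stefani [5] for square hybrid algorithms. Ju, Zhang and Solomonik [9] allow any method of forming the linear combinations. Their bounds are weaker than the CDAG bounds already for Strassen's algorithm.

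Our lower bound combines the partition argument of [2, 6] with routing. From [12] we take the idea of routing along the dependencies of classical multiplication, with the load controlled by a rank argument. The new ingredient is a family of subcomputations in which the three matrices are cut at three different recursion depths. The same family yields both the lower bound and the schedule.

### 1.2 Fast rectangular matrix multiplication

A *base case* $\langle m,n,p\rangle=q$ computes $C=AB$, with $A$ of size $m\times n$ and $B$ of size $n\times p$, using $q$ products. Two *encoding graphs* form the operands as linear combinations of entries of $A$ and of $B$. A *decoding graph* forms the entries of $C$ from the products. Applying the base case recursively $t$ times gives the algorithm $\langle m^t,n^t,p^t\rangle=q^t$.

We call the base case *fast* if $m,n,p\ge2$ and $q<mnp$. It may be exact, like that of Hopcroft and Kerr [7], or approximate, like that of Bini et al. [4].

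### 1.3 Communication model

We use the sequential model of [1]. There is an unbounded slow memory and a fast memory of $M\ge3$ words. Arithmetic takes place in fast memory. Inputs start in slow memory, and outputs must end there.

A *schedule* computes every non-input vertex of the CDAG exactly once. We write $W(t,M)$ for the least number of words that a schedule of the $t$-level algorithm moves between the memories. Constants in asymptotic notation depend only on the base case.

### 1.4 The communication cost of a rectangular algorithm

Call the three matrices *sides*, and number them so that their base-case sizes satisfy $N_1\le N_2\le N_3$. These sizes are $mn,np,mp$ in some order. Let $G_s$ be the encoding or decoding graph of side $s$. Each product lies in one connected component of each $G_s$.

For $S\subseteq\{1,2,3\}$, link two products if they share a component of $G_s$ for some $s\in S$. An *$S$-class* is a class of the equivalence relation generated by these links. In particular, $\emptyset$-classes are single products. For an $S$-class $\Gamma$ and $s\in S$, let $N_s(\Gamma)$ be the number of matrix entries in the components of $G_s$ that meet $\Gamma$.

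Throughout, $\beta$ ranges over the $\{2,3\}$-classes and $\alpha$ over the $\{3\}$-classes.

**Theorem 1.** *For every fast base case, exact or approximate, the system*

$$
\begin{aligned}
N_1^{x_1}N_2^{x_2}N_3^{x_3}&=q,\\
\sum_\beta |\beta|^{x_1}N_2(\beta)^{x_2}N_3(\beta)^{x_3}&=q,\\
\sum_\alpha |\alpha|^{x_1+x_2}N_3(\alpha)^{x_3}&=q
\end{aligned}
\tag{1}
$$

*has a unique real solution. Let $\sigma=x_1+x_2+x_3$. For all $t\ge1$ and $M\ge3$, the optimal communication cost without recomputation is*

$$
W(t,M)=\Theta\left(\frac{q^t}{M^{\sigma-1}}+N_3^t\right).
$$

The depth-first schedule recurses until a subproblem fits in fast memory. Its cost is the same expression with $\sigma_0=\log_{N_3}q$ in place of $\sigma$ [1, Section 2.3].

**Theorem 2.** *For a fast base case, let $S^*=\{s:N_s=N_3\}$.*

1. *We have $\sigma\ge\sigma_0>1$. Moreover, $\sigma=\sigma_0$ if and only if all products form one $S^*$-class.*
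2. *If $G_s$ is connected and $N_s<N_3$, then $\sigma<\log_{N_s}q$.*

Thus depth-first recursion is optimal exactly when the graphs of the largest matrices, joined at the products, are connected. This always holds for square base cases, where we recover the known bound.

We compare these results with [1].

- Theorem 1 of [1] gives $\Omega(q^t/M^{\log_{mp}q-1})$ for a connected decoding graph. Our bound is larger by a power of $M$ whenever $C$ is not a largest matrix.
- Theorem 2 of [1] gives $\Omega(q^t/(t^{\log_Nq}M^{\log_Nq-1}))$ for a connected encoding graph with $N$ inputs, none of them multiply copied. We remove the power of $t$ and the condition on copying.
- Disconnected graphs are treated in [1] when their components have equal sizes, and unequal sizes are left open. Theorem 1 is tight in both cases.

### 1.5 Paper organization

Section 2 describes the CDAG, establishes the facts we need about base cases, and proves Theorem 2. Section 3 introduces balanced blocks and proves the upper bound of Theorem 1. Section 4 proves the lower bound. Section 5 treats specific algorithms, and Section 6 discusses limitations and open problems.

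## 2 Preliminaries

### 2.1 The base case

Each $G_s$ is a linear circuit whose gates have in-degree one or two, and in which every vertex has a directed path to an output. Components and paths are otherwise taken in the undirected sense. Let $I_s$ be the set of entries of side $s$. The graph $G_s$ has an *entry terminal* for each $e\in I_s$ and a *product terminal* for each $i\in[q]$.

In an encoding graph the entry terminals are the inputs. A product terminal may be a gate or an input, and several products may share one terminal. In the decoding graph the product terminals are the inputs and the entry terminals are the outputs.

A *triple* $\tau\in[m]\times[n]\times[p]$ indexes a term of classical multiplication. It involves one entry $\tau^s$ of each side, and any two of these entries determine it. Each entry of side $s$ lies in $\delta_s=mnp/N_s\ge2$ triples.

Let $a_{s,i}$ be the vector of coefficients that $G_s$ implements between product $i$ and the entries $I_s$. It is supported on the component of $G_s$ containing $i$. Coefficients lie in a field $\mathbb F(\lambda)$ of rational functions. Correctness means that

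$$
\mathcal T=\sum_{i=1}^q a_{1,i}\otimes a_{2,i}\otimes a_{3,i}
$$

has no pole at $\lambda=0$, and equals $\sum_\tau\tau^1\otimes\tau^2\otimes\tau^3$ there. Exact algorithms are those with constant coefficients. As in [1], we analyze the CDAG of an approximate algorithm as it stands, with one word per vertex.

### 2.2 The computational graph

Number the recursive steps by *positions* $1,\dots,t$, with $t$ outermost. A scalar product is a string $w\in[q]^t$. A *slot* of side $s$ at level $k$ is a tuple

$$
(e_1,\dots,e_k;\,w_{k+1},\dots,w_t),\qquad e_j\in I_s,\quad w_j\in[q].
$$

It denotes an entry of the side-$s$ matrix in the subproblem $(w_{k+1},\dots,w_t)$. The level-0 slots of $w$ are its two operands and its result.

At position $j$ there is a copy of $G_s$ for each *name* $(e_1,\dots,e_{j-1};w_{j+1},\dots,w_t)$. Its entry terminals are slots at level $j$, and its product terminals are slots at level $j-1$. A connected component of such a copy is a *cell*, and it inherits the name and position.

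Copying is not an operation, so one encoding vertex may occupy many slots and lie in many cells. A decoding vertex lies in at most two cells. Indeed, the base-case outputs are distinct bilinear forms of rank at least two, so they are distinct gates.

### 2.3 Classes of products

Fix a nonempty set $S$ of sides. The *$S$-color* of a product lists its components in $G_s$ for $s\in S$. The $S$-color of a triple $\tau$ lists the components of its entries $\tau^s$ for $s\in S$. Let $Q_\chi$ and $T_\chi$ be the sets of products and triples of color $\chi$.

**Lemma 3.** *The following hold for every side $s$.*

1. *If $T_\chi\ne\emptyset$, then $|T_\chi|<\delta_s|Q_\chi|$.*
2. *There is a product $i_s$ that has the $\{1,2,3\}$-color of some triple, and for which $a_{s,i_s}$ has at least two nonzero coordinates.*

*Proof.* Let $\mathcal T_\chi$ be the sum of the terms of $\mathcal T$ with $i\in Q_\chi$. It is supported on the box of indices specified by the components in $\chi$. Different colors give disjoint boxes, so $\mathcal T_\chi$ is the restriction of $\mathcal T$ to its box. At $\lambda=0$ it therefore equals $\sum_{\tau\in T_\chi}\tau^1\otimes\tau^2\otimes\tau^3$.

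Let $E=\{\tau^s:\tau\in T_\chi\}$, and consider the matrix slices of $\mathcal T_\chi$ at the entries $e\in E$. At $\lambda=0$ they are nonzero and have disjoint supports, so they are linearly independent over $\mathbb F(\lambda)$. They lie in the span of $|Q_\chi|$ matrices of rank at most one. Hence

$$
|Q_\chi|\ge|E|\ge|T_\chi|/\delta_s .
$$

Suppose both inequalities are equalities. By the first, some linear combination of the slices has rank one. Scale its coefficients by a power of $\lambda$ so that they have no pole at $0$ and do not all vanish there. By the second equality, $T_\chi$ contains all triples through each $e\in E$. At $\lambda=0$ the combination is thus, up to permutations of rows and columns, the Kronecker product of a nonzero matrix with the identity of order $\delta_s$. This has rank at least two. Specialization cannot increase rank, so we have a contradiction. This proves part 1.

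For part 2, take $S=\{1,2,3\}$ and keep only the products whose color is that of a triple. Their sum still equals the matrix multiplication tensor at $\lambda=0$. Its slice at any $e\in I_s$ has rank at least $\delta_s$, so at least $\delta_s$ of the kept products have $a_{s,i}(e)\ne0$. Since $\delta_sN_s=mnp>q$, some product is counted for two entries. ∎

Fix a constant $0<\rho<1$ such that $|T_\chi|\le\rho\,\delta_s|Q_\chi|$ for all $S$, $\chi$ and $s$. For an $S$-class $\Gamma$ and $s\in S$, let $I_s(\Gamma)$ be the set of entries counted by $N_s(\Gamma)$. Every component contains an entry, so this set is nonempty.

**Lemma 4.** *Let $\Gamma$ be an $S$-class, with $S\ne\emptyset$.*

1. *The ratio $N_s(\Gamma)/N_s$ is the same for all $s\in S$, and $N_s(\Gamma)\le\rho|\Gamma|$.*
2. *There is a random pair $(\tau,\phi)$, consisting of a triple and a product in $\Gamma$, with the following properties for every $s\in S$. The entry $\tau^s$ is uniform on $I_s(\Gamma)$. It lies in the same component of $G_s$ as $\phi$. Finally, $\Pr[\phi=i]\le\rho/N_s(\Gamma)$ for all $i$. Each of $i_1,i_2,i_3$ that lies in $\Gamma$ is a value of $\phi$ with positive probability.*
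3. *If $S=\{1,2,3\}$, then $\Gamma=[q]$. If $S\supseteq\{2,3\}$, then $N_3(\Gamma)\ge2$.*

*Proof.* Each nonempty $Q_\chi$ lies in one class. Let $T(\Gamma)$ be the union of $T_\chi$ over the colors of the products in $\Gamma$. By Lemma 3, every triple has the color of some product, so the sets $T(\Gamma)$ partition the triples.

If $\tau\in T(\Gamma)$ and $s\in S$, then $\tau^s\in I_s(\Gamma)$. The sets $I_s(\Gamma)$ of different classes are disjoint, so the converse also holds. Thus these sets partition $I_s$, and

$$
|T(\Gamma)|=\delta_sN_s(\Gamma)\qquad(s\in S).
$$

This gives the first claim of part 1. The second follows by summing $|T_\chi|\le\rho\,\delta_s|Q_\chi|$ over the colors in $\Gamma$.

For part 2, choose $\tau$ uniformly in $T(\Gamma)$, and then $\phi$ uniformly among the products of its color. A product in $\Gamma$ of color $\chi$ has probability $|T_\chi|/(|T(\Gamma)||Q_\chi|)$. This is at most $\rho/N_s(\Gamma)$, and is positive when $T_\chi\ne\emptyset$.

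For part 3, two triples that differ in one index share an entry. When $S=\{1,2,3\}$, all triples therefore lie in one $T(\Gamma)$, and there is one class. When $S\supseteq\{2,3\}$, the $\delta_2\ge2$ triples through an entry of $I_2(\Gamma)$ have distinct entries in $I_3(\Gamma)$. ∎

In particular $N_3<q$, so $\sigma_0>1$.

### 2.4 The exponent

*Proof of unique solvability of (1), and of Theorem 2.* Put $r_1=N_2/N_1$, $r_2=N_3/N_2$ and $y=x_1+x_2$. By Lemma 4, the equations (1), in reverse order, become

$$
\sum_\alpha N_3(\alpha)^\sigma\left(\frac{|\alpha|}{N_3(\alpha)}\right)^{y}=q,\qquad
r_2^{-y}\sum_\beta N_3(\beta)^\sigma\left(\frac{|\beta|}{N_2(\beta)}\right)^{x_1}=q,\qquad
N_3^\sigma r_2^{-y}r_1^{-x_1}=q.
\tag{2}
$$

The fractions in parentheses exceed one, and $r_1,r_2\ge1$. For each real $\sigma$, the first equation therefore determines $y(\sigma)$, and the second then determines $x_1(\sigma)$. Both functions are continuous and nonincreasing. After substituting them, the left side of the third equation is continuous, strictly increasing in $\sigma$, and unbounded.

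Since $\sigma_0>1$, we have $\sum_\alpha N_3(\alpha)^{\sigma_0}\le N_3^{\sigma_0}=q$, with equality exactly when there is one class $\alpha$. The same holds for the classes $\beta$. Hence $y(\sigma_0)\ge0$ and $x_1(\sigma_0)\ge0$, and the third left side is at most $q$ at $\sigma_0$. It follows that (2) has a unique solution, and that $\sigma\ge\sigma_0$.

Equality holds exactly when $r_2^{y(\sigma_0)}=r_1^{x_1(\sigma_0)}=1$. There are three cases.

- If $r_2>1$, equality requires $y(\sigma_0)=0$, that is, a single $\{3\}$-class. This also gives a single $\{2,3\}$-class and $x_1(\sigma_0)=0$.
- If $r_2=1<r_1$, the condition is $x_1(\sigma_0)=0$, that is, a single $\{2,3\}$-class.
- If $r_1=r_2=1$, equality always holds, and there is always a single $\{1,2,3\}$-class.

This proves part 1.

Now consider the solution. Setting $y=1$ would make the first left side in (2) at least $\sum_\alpha|\alpha|=q$, so $y\le1$. Setting $x_1=1$ would make the second equal to $r_2^{1-y}\sum_\beta|\beta|N_3(\beta)^{\sigma-1}\ge q$, so $x_1\le1$. The third equation reads

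$$
q=N_1^\sigma r_1^{\sigma-x_1}r_2^{\sigma-y}.
$$

Thus $q>N_1^\sigma$ when $N_1<N_3$. If $G_2$ is connected, the only class $\beta$ is $[q]$, and the first two equations of (1) force $x_1=0$. Then $q=N_2^\sigma r_2^{\sigma-y}$, which exceeds $N_2^\sigma$ when $N_2<N_3$. This proves part 2. ∎

## 3 Communication Cost and Balanced Blocks

### 3.1 Blocks

Choose *depths* $0\le k_1\le k_2\le k_3\le t$, and let $S_j=\{s:k_s\ge j\}$. A *block* with these depths is a set of products

$$
X=\Gamma_1\times\dots\times\Gamma_t,\qquad \Gamma_j\text{ an }S_j\text{-class}.
$$

The depths are part of the data of a block. The classes are $[q]$ up to position $k_1$, then classes $\beta$ up to $k_2$, then classes $\alpha$ up to $k_3$, and then single products.

The side-$s$ *boundary* of $X$ consists of the level-$k_s$ slots with $e_j\in I_s(\Gamma_j)$ for $j\le k_s$ and $w_j\in\Gamma_j$ for $j>k_s$. Its size is

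$$
\partial_s=\prod_{j\le k_s}N_s(\Gamma_j)\prod_{j>k_s}|\Gamma_j|.
$$

Replacing each entry of a boundary slot by any product in its component gives a member of $X$. So disjoint blocks have disjoint sets of boundary slots.

Similarly, the *products of a cell* at position $j$ are the strings obtained from its name by replacing each entry by a product in the same component, and inserting at position $j$ a product of the cell's own component. If the cell is on side $s$ and $j\le k_s$, then all or none of its products lie in $X$. In the former case we say the cell *belongs* to $X$.

By Lemma 4, for $s=1,2$,

$$
D_s:=\frac{\partial_{s+1}}{\partial_s}
=r_s^{k_s}\prod_{k_s<j\le k_{s+1}}\frac{N_{s+1}(\Gamma_j)}{|\Gamma_j|}.
\tag{3}
$$

Each fraction in the product lies in $[1/q,\rho]$, and $1\le r_s<q$. We call the block *balanced* if $q^{-2}\le D_1,D_2\le1$. Its three boundaries then have the same size up to a constant factor, and $\partial_1\ge\partial_2\ge\partial_3$.

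### 3.2 Counting balanced blocks

The *shape* of a block consists of its depths and the classes $\Gamma_1,\dots,\Gamma_{k_3}$. Shapes and their boundary sizes do not depend on $t$. For $t\ge k_3$, each shape has $q^{t-k_3}$ blocks.

We count shapes by the standard device of a change of measure. Divided by $q$, the terms of the two sums in (1) are probability distributions on the classes $\beta$ and $\alpha$, with all probabilities positive. Draw $\beta_1,\beta_2,\dots$ and $\alpha_1,\alpha_2,\dots$ independently from these distributions.

Write $\ell_2=k_2-k_1$ and $\ell_3=k_3-k_2$. A shape *occurs* if

$$
\Gamma_{k_2+1-i}=\beta_i\quad(1\le i\le\ell_2),\qquad
\Gamma_{k_3+1-i}=\alpha_i\quad(1\le i\le\ell_3).
$$

Exactly one shape occurs for each choice of depths. Using the first equation of (1) for the positions $j\le k_1$, we see that a given shape occurs with probability $q^{-k_3}\partial_1^{x_1}\partial_2^{x_2}\partial_3^{x_3}$. For a balanced shape it follows that

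$$
q^{t-k_3}=\Theta\left(q^t\,\partial_3^{-\sigma}\Pr[\text{the shape occurs}]\right).
\tag{4}
$$

**Lemma 5.** *There is a constant $\kappa$ such that the following hold, uniformly over all outcomes of the two sequences.*

1. *For $0<L\le L'$, at most $O(1+\log(L'/L))$ balanced shapes with $L\le\partial_3\le L'$ occur.*
2. *For $L\ge1$, at least one balanced shape with $L\le\partial_3\le\kappa L$ occurs.*

*Proof.* For occurring shapes, (3) takes the form

$$
\log D_1=k_1\log r_1-F(\ell_2),\qquad
\log D_2=(k_1+\ell_2)\log r_2-F'(\ell_3).
$$

Here $F$ and $F'$ vanish at $0$ and have increments in $[\log(1/\rho),\log q]$. Also

$$
\partial_3=N_3^{k_1}\prod_{i\le\ell_2}N_3(\beta_i)\prod_{i\le\ell_3}N_3(\alpha_i).
$$

Suppose two occurring balanced shapes have $k_1'\ge k_1$. The first identity gives $\ell_2'\ge\ell_2-O(1)$, and the second then gives $\ell_3'\ge\ell_3-O(1)$. So there are $O(1)$ such shapes for each $k_1$, and $\partial_3'/\partial_3=\Omega(N_3^{k_1'-k_1})$. This proves part 1.

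For each $k_1\ge0$, take the least $\ell_2$ with $D_1\le1$, and then the least $\ell_3$ with $D_2\le1$. Both ratios are then at least $1/q$, so the shape is balanced. When $k_1$ grows by one, $\ell_2$ and $\ell_3$ grow by $O(1)$, and $\partial_3$ grows by at most a constant factor $\kappa$. Since $\partial_3$ starts at $1$ and is unbounded, part 2 follows. ∎

**Lemma 6.** *Given a product $w$, a side $s$ and an integer $k$, there are $O(1)$ balanced blocks that contain $w$ and have $k_s=k$.*

*Proof.* A block containing $w$ is determined by its depths. For $a=1,2$, let $F_a(k)$ be the sum over $j\le k$ of $\log(|\Gamma|/N_{a+1}(\Gamma))$, where $\Gamma$ is the $\{a+1,\dots,3\}$-class of $w_j$. By (3), balance implies

$$
F_a(k_{a+1})=F_a(k_a)+k_a\log r_a+O(1).
$$

Both $F_a(k)$ and $F_a(k)+k\log r_a$ have increments between two positive constants. Any one depth therefore determines the other two up to $O(1)$. ∎

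### 3.3 A matching sequential algorithm

We partition the products into balanced blocks, each of which can be executed in fast memory. Define the *working set size* of a block by

$$
\mu(X)=\sum_{k=0}^{k_3}\prod_{j\le k}N_3(\Gamma_j).
$$

**Lemma 7.** *For every $L\ge1$ there is a partition $\mathcal P$ of $[q]^t$ into balanced blocks with $\mu(X)\le L$ and*

$$
\sum_{X\in\mathcal P}\partial_3(X)=O(q^tL^{1-\sigma}+N_3^t).
$$

*Proof.* To *split* a block on side $s$, lower $k_s$ by one, and divide the class at the vacated position into the classes of the new, smaller set $S_j$. Start with the single block of depths $(t,t,t)$. As long as possible, apply to each block the first of these rules that is applicable:

1. If $k_1>0$ and $D_1\ge1$, split on side 1.
2. If $k_2>0$ and $D_2\ge1$, split on side 2.
3. If $\mu>L$, split on side 3.

The depths stay ordered, because $k_{s+1}=k_s>0$ implies $D_s\ge1$. They stay nonnegative, because $k_3=0$ implies $\mu=1$. Let $\mathcal P$ be the final partition.

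By (3), a split on side $s\le2$ multiplies $D_s$ by a factor in $[q^{-2},\rho]$. A split on side $s+1$ multiplies $D_s$ by a factor in $[1,q]$, and a split on the remaining side leaves it unchanged. Initially $D_s\ge1$, and it decreases only when it is at least $1$. Hence $D_s\ge q^{-2}$ throughout. At the end $D_s\le1$, by the rules when $k_s>0$ and by (3) when $k_s=0$. So the final blocks are balanced and have $\mu\le L$.

The final blocks with $k_3=t$ have disjoint side-3 boundaries at level $t$. They contribute at most $N_3^t$ to the sum.

Consider a final block with $k_3<t$, and the last side-3 split in its history. Just before this split, $D_1,D_2\le1$ and $\mu>L$. Just after it, $D_2\le q$. So only $O(1)$ side-2 splits follow, and consequently only $O(1)$ side-1 splits. Each split reduces $\mu$ by a factor of at most $N_3+1$. Thus the final block has $\mu=\Omega(L)$.

To compare $\mu$ with $\partial_3$, define the random variable

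$$
Z=\sum_{d\ge0}\prod_{i\le d}N_3(\alpha_i)^{-1}\ \ge 1.
$$

By Lemma 3, some class $\alpha$ has $N_3(\alpha)\ge2$. Minkowski's inequality gives

$$
(\mathbb E Z^\sigma)^{1/\sigma}\le\sum_{d\ge0}\left(\mathbb E N_3(\alpha_1)^{-\sigma}\right)^{d/\sigma}=O(1).
$$

Since $N_3(\Gamma_j)\ge2$ for $j\le k_2$, every occurring shape satisfies $\mu/\partial_3\le Z+1$. If it is also the shape of a final block with $k_3<t$, then $\Omega(L/Z)\le\partial_3\le L$. By Lemma 5, only $O(1+\log Z)=O(Z)$ such shapes occur. By (4), the final blocks with $k_3<t$ therefore contribute

$$
O(q^t)\cdot\mathbb E\left[Z\,(L/Z)^{1-\sigma}\right]=O(q^tL^{1-\sigma}).\qquad∎
$$

**Lemma 8.** *There is a constant $c$ with the following property. If $\mathcal P$ partitions $[q]^t$ into blocks with $c\,\mu(X)\le M$, then*

$$
W(t,M)=O\Big(\sum_{X\in\mathcal P}\big(\partial_1(X)+\partial_2(X)+\partial_3(X)\big)\Big).
$$

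*Proof.* A cell belongs to at most one block of $\mathcal P$. Call it *outer* if it belongs to none.

Suppose a slot is a product terminal of one cell and an entry terminal of another. Call these cells *parent* and *child*, respectively. The products of the child are among those of the parent. So if a side-$s$ cell belongs to $X$, its children do too. Its parents belong to $X$ if its position is below $k_s$, and are outer if its position is $k_s$.

It follows that each product-terminal slot of an outer cell is either an entry terminal of an outer cell or a boundary slot of a block. This also holds at level 0, since the block containing that product must have $k_s=0$. A slot is a product terminal of at most one cell. By Lemma 4, every cell has more product-terminal slots than entry-terminal slots. Comparing the two totals shows that side $s$ has at most $\sum_X\partial_s(X)$ outer cells.

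The schedule has three phases.

1. Evaluate the outer encoding cells in decreasing order of position.
2. Execute the blocks in any order.
3. Evaluate the outer decoding cells in increasing order of position.

In phases 1 and 3 we read the operands of each gate and write its result. This costs $O(1)$ per cell. Parents of outer cells are outer, so phase 1 is valid, and it leaves all encoding boundaries in slow memory. Phase 3 is valid once all decoding boundaries have been written.

A block is executed by a depth-first recursion restricted to it, starting at level $k_3$. A call at level $k$ has fixed letters $w_j\in\Gamma_j$ for $j>k$, and does the following.

- For each encoding side with $k_s=k$, it reads the boundary slots with these letters.
- If $k=0$, it performs the multiplication.
- If $k>0$, it evaluates the block's encoding cells at position $k$ with these letters. It then makes one call for each $w_k\in\Gamma_k$, and evaluates the block's decoding cells at position $k$ with these letters.
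- If the decoding side has $k_s=k$, it writes the boundary slots with these letters.

Every boundary slot is read or written once. A level-$k$ call holds data only for sides with $k_s\ge k$, and for these $N_s(\Gamma_j)\le N_3(\Gamma_j)$ when $j\le k$. It thus holds $O(\prod_{j\le k}N_3(\Gamma_j))$ words, including the results returned to it. The whole stack fits in $c\,\mu(X)$ words, so no other communication is needed. Every vertex is computed exactly once. ∎

If $M\ge c$, Lemmas 7 and 8 with $L=M/c$ give the upper bound of Theorem 1. If $3\le M<c$, it suffices to spend three transfers on each of the $O(q^t)$ operations.

## 4 Routing Properties of Fast Rectangular Matrix Multiplication Algorithms

We show that a typical balanced block cannot be divided into small parts without cutting about as many values as its boundary holds. We do this by joining two random products of the block by a path that rarely uses any given vertex. Disconnected graphs force the path to move between sides. Copied vertices need separate care, since they collect the load of many cells.

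### 4.1 The partition argument

Divide a schedule into $g$ consecutive segments. A computed vertex is *cut* if it is used in a later segment than the one that computes it. Since it is not recomputed, at the end of its segment it either is in fast memory or has been written. The schedule therefore moves at least

$$
\#\{\text{cut vertices}\}-gM
\tag{5}
$$

words.

All inputs must be read and all outputs written, so $W(t,M)\ge N_3^t$. For $t'>t$, we can execute the $t'$-level algorithm by evaluating its top $t'-t$ positions gate by gate, and using an optimal schedule for each $t$-level subproblem. Since $N_3<q$, this gives

$$
W(t',M)\le q^{t'-t}\big(W(t,M)+O(N_3^t)\big)=O\big(q^{t'-t}W(t,M)\big).
$$

So it suffices to prove $W(t,M)=\Omega(q^tM^{1-\sigma})$ when $t$ is as large as we wish relative to $M$.

Let $L\ge8$ be a parameter, and let $\mathcal F$ be the family of all balanced blocks with $L\le\partial_3\le\kappa L$. Their depths are $O(\log L)$, since $2^{k_2}\le\partial_3$ and balance gives $\ell_3=O(k_2+1)$. Take $t$ large enough that all these shapes, and all intervals of positions used below, fit in $[t]$. By (4) and Lemma 5,

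$$
|\mathcal F|=\Theta(q^tL^{-\sigma}).
\tag{6}
$$

No constant in this section depends on $L$ or $t$.

### 4.2 Routing inside a block

Fix $X\in\mathcal F$. Independently for each $j\le k_3$, draw a pair $(\tau_j,\phi_j)$ for $\Gamma_j$ as in Lemma 4. For $j>k_3$, let $\phi_j$ be the unique member of $\Gamma_j$. Independently of these choices, draw $w$ uniformly from $X$.

We build a path from the product $\phi$ to the product $w$, in stages $j=k_3,\dots,1$. Stage $j$ changes the letter $\phi_j$ to $w_j$. Both lie in one $S_j$-class, so this takes fewer than $q$ steps $i\to i'$, each within a component of $G_s$ for some $s\in S_j$.

Such a step leads from the product $(\phi_{<j},i,w_{>j})$ to the product $(\phi_{<j},i',w_{>j})$, as follows.

1. Move to the side-$s$ slot of the first product at level 0.
2. For $l=1,\dots,j-1$, cross a cell at position $l$ from the product terminal $\phi_l$ to the entry terminal $\tau_l^s$. These are connected by Lemma 4, since $s\in S_l$.
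3. Cross a cell at position $j$ from the product terminal $i$ to the product terminal $i'$.
4. Descend to the second product by reversing steps 2 and 1, with $i'$ in place of $i$.

We say that the path *uses* these cells, even if a crossing has length zero. They all belong to $X$. The tail of every edge on the path lies in a used cell.

**Lemma 9.** *The path uses a given side-$s$ cell at position $l=k_s-d$ with probability $O((d+1)\rho^d/L)$.*

*Proof.* The cell can be used only in the $d+1$ stages $j$ with $l\le j\le k_s$. Fix such a stage. Apart from position $j$, all side-$s$ cells used at position $l$ in this stage have the same name. Its coordinates at positions $h\notin\{l,j\}$ are independent.

- For $h<l$, the coordinate is $\tau_h^s$, which takes each value with probability at most $1/N_s(\Gamma_h)$.
- For $l<h\le k_s$, it is $\phi_h$ or $w_h$. By Lemma 4, either takes each value with probability at most $\rho/N_s(\Gamma_h)$.
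- For $h>k_s$, it is $w_h$, which takes each value with probability at most $1/|\Gamma_h|$.

The product of these bounds is $O(\rho^d/\partial_s)$, and $\partial_s\ge L$. ∎

### 4.3 Multiply-copied vertices

The product $i_s$ of Lemma 3 involves at least two entries of side $s$. On an encoding side its terminal is therefore a gate, so the letter $i_s$ ends any chain of copies. Call a side-$s$ cell at position $l$ *$h$-fresh* if its name has the letter $i_s$ at some position in $(l,l+h]$.

**Lemma 10.** *An $h$-fresh cell contains no input of the CDAG, and each vertex lies in $O(q^h)$ such cells.*

*Proof.* This is immediate on the decoding side. Let $v$ be a vertex of an $h$-fresh encoding cell at position $l$. Either $v$ is a gate of that cell, or it is an entry terminal. In the latter case, let $j>l$ be the first position whose letter in the name has a gate as its terminal. Then $j\le l+h$, and $v$ is a gate of a cell at position $j$.

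A vertex is a gate of exactly one cell. Given $v$ and $j-l$, the name of the cell at position $l$ is determined except for its letters at positions $l+1,\dots,j$. The number of possible cells is thus at most $1+q+\dots+q^h$. ∎

Call position $j$ *$s$-marked* if $\phi_j=w_j=i_s$. Fix $\varepsilon>0$ with $q^{2\varepsilon}\rho<1$. For a positive integer $h_0$, put $h_d=h_0+\lfloor\varepsilon d\rfloor$.

The path is *good* if, for every side $s$ and every $0\le d<k_s$, with $l=k_s-d$, both of the intervals

$$
(l,\ l+h_d]\qquad\text{and}\qquad(l+h_d,\ l+2h_d]
$$

contain an $s$-marked position. At any time, at most one letter differs from both $\phi$ and $w$. So every side-$s$ cell at position $k_s-d$ used by a good path is $2h_d$-fresh.

**Lemma 11.** *There is a constant $h_0$ such that, for $X$ uniform in $\mathcal F$, the path is good with probability at least $3/4$.*

*Proof.* By (4) and (6), the probability that $X$ has a given shape is at most a constant times the probability that this shape occurs. Given the shape, the letters above $k_3$ are independent and uniform, and the positions are marked independently.

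Fix $s$. For an $S$-class $\Gamma$ with $S\ne\emptyset$, let $f(\Gamma)$ be the probability that a position with this class is not $s$-marked. By Lemma 4, $f(\Gamma)<1$ when $i_s\in\Gamma$. Hence

$$
\theta=\max\{f([q]),\ \mathbb Ef(\beta_1),\ \mathbb Ef(\alpha_1),\ 1-1/q\}<1.
$$

Let $J$ be a set of $h$ positions that depends only on the depths, and put $b=\lceil h/4\rceil$. For fixed depths, at least $b$ positions of $J$ lie in one of the four ranges separated by $k_1,k_2,k_3$.

In the first or last range, these $b$ positions are all unmarked with probability at most $\theta^b$, whatever the shape. In a middle range, permuting the classes within the range changes neither the boundary sizes nor the probability of occurrence. When summing over the shapes in $\mathcal F$ with the given depths, we may therefore replace these $b$ positions by the ones that carry $\beta_1,\dots,\beta_b$, or $\alpha_1,\dots,\alpha_b$.

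Now sum over the depths. Let $Y$ be the number of occurring shapes of blocks in $\mathcal F$. The probability that $J$ has no $s$-marked position is at most a constant times

$$
\mathbb E\left[Y\left(\theta^b+\prod_{i\le b}f(\beta_i)+\prod_{i\le b}f(\alpha_i)\right)\right].
$$

By Lemma 5, $Y=O(1)$ for every outcome, so this is $O(\theta^{h/4})$.

A union bound over $s$, $d$ and the two intervals bounds the failure probability by $O(\sum_{d\ge0}\theta^{h_d/4})=O(\theta^{h_0/4})$. This is at most $1/4$ for a large constant $h_0$. ∎

**Lemma 12.** *Let $X$ be uniform in $\mathcal F$. For every vertex $v$, the probability that the path is good and uses a cell containing $v$ is $O(1/(L|\mathcal F|))$.*

*Proof.* Let $v$ lie on side $s$. Group the pairs of a block and a cell by the value $d=k_s-l$, where $l$ is the cell's position. For a given $d$, only $2h_d$-fresh cells matter, and by Lemma 10 there are $O(q^{2h_d})$ of them containing $v$. By Lemma 6, applied to any product of such a cell, it belongs to $O(1)$ blocks of $\mathcal F$ with $k_s=l+d$. By Lemma 9, the probability is at most

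$$
\frac{O(1)}{L|\mathcal F|}\sum_{d\ge0}q^{2h_d}(d+1)\rho^d .
$$

The series converges by the choice of $\varepsilon$. ∎

### 4.4 The lower bound

*Proof of the lower bound in Theorem 1.* Take any schedule. Form segments greedily, extending each as long as it contains at most $|X|/4$ products of every $X\in\mathcal F$.

We have $|X|\ge\partial_3\ge8$. Every segment but the last therefore contains $\lfloor|X|/4\rfloor\ge|X|/8$ products of some block $X$. One block can play this role for at most eight segments, so there are at most $9|\mathcal F|$ segments.

Choose $X$ uniformly in $\mathcal F$, and draw its path. Given $X$ and $\phi$, the endpoint $w$ is uniform in $X$. So the two endpoints are computed in the same segment with probability at most $1/4$. By Lemma 11, with probability at least $1/2$ the path is good and its endpoints lie in different segments.

In that event all vertices on the path are computed vertices, by Lemma 10. Some edge of the path joins two segments. Its tail is a cut vertex in a used cell. Lemma 12 now shows that there are at least $c_0L|\mathcal F|$ cut vertices, for a constant $c_0>0$.

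Take $L=\max\{8,10/c_0\}\,M$. By (5) and (6),

$$
W(t,M)\ge(c_0L-9M)|\mathcal F|\ge M|\mathcal F|=\Omega(q^tM^{1-\sigma}).
$$

By Section 4.1 this bound extends to all $t$, and $W(t,M)\ge N_3^t$. ∎

## 5 The Communication Costs of Specific Algorithms

We use the descriptions of the Bini and Hopcroft–Kerr graphs in [1, Section 5]. Table 1 includes every algorithm for which the table in [1] has no constant-factor tight bound.

| Base case | Disconnected graphs | Lower bound from [1] | Depth-first schedule | Optimal, $\sigma-1$ |
|---|---|---|---|---|
| Bini $\langle3,2,2\rangle,\langle2,2,3\rangle=10$ | $C$ | 0.285† | 0.285 | 0.285 |
| Bini $\langle2,3,2\rangle=10$ | $A$ or $B$ | 0.285† | 0.285 | 0.285 |
| Bini $\langle6,6,4\rangle=100$ | $A$ and $B$, two components each | 0.353† | 0.285 | **0.302** |
| Bini $\langle6,6,4\rangle=100$ | $A$, four components | 0.449 | 0.285 | **0.320** |
| Hopcroft–Kerr $\langle3,3,2\rangle,\langle2,3,3\rangle=15$ | none | 0.232† | 0.232 | 0.232 |
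| Hopcroft–Kerr $\langle6,9,6\rangle=225$ | none | 0.358† | 0.358 | 0.358 |
| Strassen with an extra column, $\langle2,2,3\rangle=11$ | $B$ and $C$, unequal components | none | 0.338 | **0.393** |

*Table 1. Rounded exponents $\eta$ in bounds of the form $q^t/M^\eta$. A larger exponent means less communication. A dagger marks a lower bound that also loses a power of $t$.*

### 5.1 Bini's algorithm

Each base case with ten products has two largest matrices, and at least one of their graphs is connected. Theorem 2 gives $\sigma=\log_610$.

For $\langle6,6,4\rangle=100$ we have $N_1=N_2=24$ and $N_3=36$. Suppose the encoding graph of $A$ has $\nu$ components of equal size. The first and last equations of (1) become

$$
24^y\,36^{\sigma-y}=100,\qquad \nu^{1-\sigma}\,100^y\,36^{\sigma-y}=100.
$$

Eliminating $y$ gives

$$
\sigma-1=\frac{\log(100/36)}{\log36-\log\nu\cdot\log(3/2)/\log(25/6)}.
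$$

For $\nu=2$ and $\nu=4$, the true exponent lies strictly between those of the lower and upper bounds in [1].

### 5.2 The Hopcroft–Kerr algorithm

All three graphs are connected, for $\langle3,2,3\rangle=15$ and for its permutations and tensor products. Hence $\sigma=\log_{N_3}q$. Depth-first recursion is optimal up to a constant factor, whichever matrix is largest.

### 5.3 Components of unequal sizes

Obtain $\langle2,2,3\rangle=11$ by applying Strassen's algorithm to two columns of $B$ and the classical algorithm to the third. The graphs of $B$ and $C$ have components of unequal sizes, and the graph of $A$ has multiply-copied inputs. None of the theorems or corollaries of [1] applies.

Here $N_1=4$ and $N_2=N_3=6$. There are two $\{2,3\}$-classes. One has seven products and four entries on each of these sides, and the other has four products and two entries. With $z=x_2+x_3$, the first two equations of (1) are

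$$
4^{x_1}6^z=11,\qquad 7^{x_1}4^z+4^{x_1}2^z=11.
$$

They give $x_1\approx0.242$ and $z\approx1.151$. Thus $\sigma\approx1.393$, whereas $\sigma_0\approx1.338$.

## 6 Discussion and Open Problems

For a fixed fast base case, the communication exponent depends only on the numbers of products and entries in its $\{3\}$-classes and $\{2,3\}$-classes, together with the three matrix sizes. The wiring within a component, and the copying of inputs, affect only the constant factor.

### 6.1 Limitations of the lower bound

Theorem 1 concerns the CDAG of the recursive algorithm. It does not cover other circuits for the same linear combinations, such as circuits that merge equal subexpressions of different recursive calls.

The exclusion of recomputation is necessary, both here and in Theorem 1 of [1]. To see this, let $C$ be strictly the largest matrix and let its graph be connected, so that $\sigma=\sigma_0$. Fix an integer $a$ with $N_2^aN_3<N_3^a$. For large $M$, take the largest $\ell$ with $c'\ell N_3^{a\ell}\le M$, where $c'$ is a large constant. Put $k=a\ell$, and let $t\ge k+\ell$.

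Compute and store both encodings down to level $k$. The output of a subproblem at level $k+\ell$ consists of $N_3^\ell$ tiles of $N_3^k$ entries. Compute each tile from scratch, depth first, holding $O(\ell)$ tiles at a time. This solves at most $q^\ell$ level-$k$ subproblems per tile, at $O(N_2^k)$ reads each. Finish the decoding gate by gate. The total cost is

$$
O\left(q^{t-k}N_3^k\left[\left(\frac{N_2^aN_3}{N_3^a}\right)^{\ell}+\left(\frac{N_3}{q}\right)^{\ell}\right]\right).
$$

The factor before the bracket is $q^tM^{1-\sigma}(\log M)^{O(1)}$, and the bracket is $M^{-\Omega(1)}$. So recomputation saves a power of $M$, for example for $\langle3,2,3\rangle=15$. We do not determine the optimal exponent of rectangular algorithms with recomputation.

### 6.2 Hybrid and parallel algorithms

A periodic sequence of base cases is covered by treating one period as a single base case, provided the result is fast. We leave open a tight bound for arbitrary sequences of rectangular base cases. There the order of the three matrix sizes can change from level to level, and the splitting rules of Lemma 7 no longer apply.

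The blocks in our schedule can be executed independently of one another. It would be interesting to know whether they also give optimal distributed-memory algorithms when $\sigma>\sigma_0$.
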